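# Extrema of sums of heterogeneous quadratic forms in random position

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the maximum of $\sum_{i=1}^k \mathbf x_i^T\mathbf A_i\mathbf x_i$ over orthonormal systems in $\mathbb R^n$. The symmetric matrices $\mathbf A_i$ have prescribed spectra and independent, uniformly distributed eigenvector systems, $k/n$ is bounded away from zero, and $n\to\infty$. Suppose the largest eigenvalue of each matrix has multiplicity $d$. Then the sum of the largest eigenvalues is attained with probability zero if $d<(k+1)/2$, and with probability tending to one if $d\ge (k+1)/2$. For unequal multiplicities, Landau's inequalities for tournament scores are necessary, and they are sufficient if they hold with a margin on proper subsets. At the threshold we count the global maxima: for $k=n$ odd, their number is $\exp(n^2/8+O(n\log n))$ with high probability. For arbitrary bounded spectra, with high probability every local maximum is at least the sum over $i$ of the mean of the $\lceil (k+1)/2\rceil$ largest eigenvalues of $\mathbf A_i$, up to $o(k)$.

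## 1. Introduction

Let $V_{n,k}$ be the Stiefel manifold of $n\times k$ matrices $\mathbf X=(\mathbf x_1,\dots,\mathbf x_k)$ with orthonormal columns, and let

$$f(\mathbf X)=\sum_{i=1}^k\mathbf x_i^T\mathbf A_i\mathbf x_i ,$$

where $\mathbf A_i$ is symmetric with eigenvalues $\lambda_1^i\ge\dots\ge\lambda_n^i$. For equal matrices, Ky Fan's theorem gives the maximum of $f$. The problem with different matrices was studied by Bolla, Michaletzky, Tusnády and Ziermann [BMTZ98]. They described its critical points, solved the commuting case and proposed an iteration based on the polar decomposition. Semidefinite relaxations have since given optimality certificates [GBB22] and approximation within a constant factor [CP25].

As noted in [BMTZ98], orthogonality usually keeps the maximum below $\sum_i\lambda_1^i$. When does it cost nothing? This happens exactly when the top eigenspaces $E_1,\dots,E_k$ have an *orthonormal transversal*, that is, an $\mathbf X\in V_{n,k}$ with $\mathbf x_i\in E_i$ for all $i$. If all the dimensions $d_i=\dim E_i$ are at least $k$, the vectors can be chosen one after another. No smaller common dimension works for all subspaces (cf. [HPSWM10], [CH21]).

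We show that for subspaces in random position half of this dimension is enough, and we locate the transition exactly. Comparing unknowns with equations gives the necessary condition

$$\sum_{i\in I}(d_i-1)\ge\binom{|I|}{2}\qquad\text{for all } I\subset\{1,\dots,k\}. \tag{1.1}$$

These are the inequalities of Landau's theorem on tournament scores [La53]. Fix $0<\varepsilon<1/2$ and assume

$$\varepsilon n\le k\le n,\qquad \sum_{i\in I}(d_i-1)\ge\binom{|I|}{2}+\varepsilon|I|(k-|I|)\quad\text{for all } I. \tag{1.2}$$

Then a transversal exists with probability tending to one (Theorem 6.1). The margin in (1.2) vanishes on the full index set, so there may be exactly as many equations as unknowns. In that case we also determine the number of transversals up to a factor $e^{O(n\log n)}$ (Theorem 6.2). For equal dimensions, the inequalities in both (1.1) and (1.2) reduce to $d\ge(k+1)/2$.

The same index governs the local maxima. For arbitrary bounded spectra and $k\ge\varepsilon n$, with high probability every local maximum satisfies

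$$f(\mathbf X)\ \ge\ \sum_{i=1}^k\frac{\lambda_1^i+\dots+\lambda_d^i}{d}-o(k),\qquad d=\Big\lceil\frac{k+1}2\Big\rceil \tag{1.3}$$

(Corollary 7.1). Here $d$ cannot be lowered to $(1/2-\delta)k$, even for the global maximum (Proposition 6.1).

Over the complex field, the generic solvability of related bilinear systems can be decided by algebraic geometry, as in interference alignment [BCT14]. Real solutions cannot be obtained in this way. If $d<k$, equal subspaces have no transversal, and by compactness neither does an open set of nearby tuples. Real points of linear sections of $SO(n)$ were examined numerically for small $n$ in [BBBKR17].

The closest earlier result known to us is due to Subag [Su23]. He proved by a second moment argument that large systems of independent, rotation invariant Gaussian polynomials on a sphere have real zeros up to the dimension count, and he named multihomogeneous systems as a possible extension. Expected numbers of zeros of such systems were computed in [McL02]. Our equations $\mathbf x_i^T\mathbf x_j=0$ are multihomogeneous but strongly dependent: their order $n^4$ coefficients are functions of order $n^3$ parameters. Moreover, the natural weighted count of solutions does not in general concentrate. We show that a single quadratic statistic accounts for all its fluctuation, following the conditioning method of Robinson and Wormald [RW92] and Janson [Ja95].

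## 2. The optimization problem

Throughout, $\mathbf A_i=\mathbf O_i\,\mathrm{diag}(\lambda_1^i,\dots,\lambda_n^i)\,\mathbf O_i^T$, where the eigenvalues are deterministic and the $\mathbf O_i$ are independent Haar orthogonal matrices. Given integers $1\le d_i\le n$, let $E_i$ be the span of the first $d_i$ columns of $\mathbf O_i$, and let $\mathbf P_i$ be the projection onto $E_i$. Put

$$c_i=n-d_i,\qquad M=\sum_i c_i,\qquad D=\dim V_{n,k}=nk-\frac{k(k+1)}2 .$$

Thus $D-M=\sum_i(d_i-1)-\binom k2$. Condition (1.2) implies $d_i\ge\varepsilon k\ge\varepsilon^2n$.

Limits are taken as $n\to\infty$ with $\varepsilon$ fixed, and all other data may depend on $n$. "With high probability" means with probability tending to one. The letters $C$ and $\gamma$ denote positive constants depending only on the fixed parameters, and $n$ is assumed large. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

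We shall use the following concentration inequality [Me19, Theorem 5.17]. Let $g$ be a function of independent matrices, each uniform on one component of $O(n)$, and let $g$ be $L$-Lipschitz in the Euclidean norm of all their entries. Then

$$\mathbb P(|g-\mathbb Eg|\ge x)\le 2\exp\big(-(n-2)x^2/(24L^2)\big). \tag{2.1}$$

The subspaces can also be generated as $E_i=\ker\mathbf G_i$, with independent standard Gaussian $c_i\times n$ matrices $\mathbf G_i$. The transversals are then the zeros of

$$\Phi:V_{n,k}\to\mathbb R^M,\qquad \Phi(\mathbf X)=(\mathbf G_1\mathbf x_1,\dots,\mathbf G_k\mathbf x_k).$$

PROPOSITION 2.1. *If (1.1) fails, then almost surely there is no orthonormal transversal. If $M=D$, then almost surely all zeros of $\Phi$ are nondegenerate.*

Proof: The map $(\mathbf G,\mathbf X)\mapsto\Phi(\mathbf X)$ is a submersion. By Sard's theorem, $0$ is a regular value of $\Phi$ for almost every $\mathbf G$. This gives the second statement, and shows that there are no zeros when $M>D$. Apply the latter fact to a subfamily violating (1.1). ■

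At $\mathbf X_0=(\mathbf e_1,\dots,\mathbf e_k)$, the tangent space has the basis $\mathbf K_{ij}\mathbf X_0$, where

$$\mathbf K_{ij}=\mathbf e_i\mathbf e_j^T-\mathbf e_j\mathbf e_i^T,\qquad i<j\le n,\quad i\le k.$$

Declaring this basis orthonormal defines an $O(n)$-invariant metric on $V_{n,k}$, of total volume

$$\omega=\prod_{j=n-k+1}^n\frac{2\pi^{j/2}}{\Gamma(j/2)} .$$

The differential of $\Phi$ at $\mathbf X_0$ is an $M\times D$ matrix $\mathbf J$. Its entry in row $(i,l)$ and column $\{i,j\}$ is $\pm(\mathbf G_i)_{lj}$, and row $(i,l)$ vanishes on pairs not containing $i$. The nonzero entries are independent, and they do not involve $\Phi(\mathbf X_0)$.

The next lemma uses the conditioning argument of Barvinok [Ba99].

LEMMA 2.1. *Assume (1.1). Then $\mathbf J$ has an $M\times M$ submatrix $\mathbf J_0$ with $\Delta:=\mathbb E(\det\mathbf J_0)^2\ge1$, and with high probability*

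$$\det\mathbf J\mathbf J^T\ge(\det\mathbf J_0)^2\ge n^{-Cn}\Delta. \tag{2.2}$$

*If $M=D$, then $\Delta=N_{\rm tour}\prod_i c_i!$, where $N_{\rm tour}$ is the number of tournaments on $\{1,\dots,k\}$ with scores $d_i-1$.*

Proof: By (1.1) and Hall's theorem, every pair in $\{1,\dots,k\}$ can be charged to one of its elements so that $i$ is charged at most $d_i-1$ times. Give each such pair to its other element, and give $\{i,j\}$ with $j>k$ to $i$. Then $i$ receives at least $c_i$ pairs. Keep exactly $c_i$ of them, and take the kept pairs as the columns of $\mathbf J_0$. The number $\Delta$ counts the nonzero terms in the expansion of $\det\mathbf J_0$. This gives $\Delta\ge1$ and the formula for $M=D$.

Put $h_i=\mathbb E[(\det\mathbf J_0)^2\mid\mathbf G_1,\dots,\mathbf G_i]$. If all blocks except $\mathbf G_i$ are fixed, then $\det\mathbf J_0=\det(\mathbf G_i\mathbf W)$ for some $n\times c_i$ matrix $\mathbf W$. Its square is therefore its mean times a variable distributed as $\zeta=\prod_{j\le c_i}\chi_j^2/j$, with independent factors.

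Consequently, given the earlier blocks, $h_i/h_{i-1}$ is a weighted average of variables with the law of $\zeta$. By convexity, the conditional expectation of $(h_i/h_{i-1})^{-1/4}$ is at most

$$\mathbb E\zeta^{-1/4}=\prod_{j\le c_i}(1+O(1/j))\le n^C .$$

Hence $\mathbb E(h_k/\Delta)^{-1/4}\le n^{Ck}$. Markov's inequality and the Cauchy–Binet formula give (2.2). ■

## 3. An integral over the orthogonal group

For an $n\times n$ matrix $\mathbf S$, put $F_n(\mathbf S)=\mathbb E\exp\operatorname{tr}\mathbf S\mathbf Q$, where $\mathbf Q$ is Haar on $O(n)$. Let $\sigma_r$ be the sum of the $r$-th powers of the singular values of $\mathbf S$. Let $\varphi(s)=\mathbb E\exp(sQ_{11})$.

We need an upper bound for $\log F_n$ with error $o(1)$. It is obtained by integration by parts, a standard method for such integrals (cf. [CGM09]).

LEMMA 3.1. *With an absolute constant $C$,*

$$\log F_n(\mathbf S)\le\frac{\sigma_2}{2n}+C\,\frac{\sigma_2+\sigma_4}{n^3}. \tag{3.1}$$

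*Uniformly for $\|\mathbf S\|\le\sqrt n\log n$,*

$$\log F_n(\mathbf S)\le\frac{\sigma_2}{2n}-\frac{\sigma_4}{4n^3}+\frac{\sigma_2^2}{4n^4}+o(1). \tag{3.2}$$

*For all real $s$,*

$$\log\varphi(s)\ge\frac{s^2}{2n}-\frac{s^4}{4n^3}. \tag{3.3}$$

Proof: We may take $\mathbf S$ diagonal. Write

$$\mathbf Y=\mathbf S\mathbf Q,\qquad p_r=\operatorname{tr}\mathbf Y^r,\qquad a_r=\operatorname{tr}\mathbf S^2\mathbf Y^r,\qquad \nu=n-1.$$

Let $\langle\cdot\rangle$ denote expectation under the density $e^{p_1}/F_n(\mathbf S)$. Let $\partial_{\mathbf K}$ be the derivative along $\mathbf Qe^{t\mathbf K}$. Summation over all $\mathbf K=\mathbf K_{ij}$, $i<j\le n$, gives

$$\sum\mathbf K\mathbf W\mathbf K=\mathbf W^T-(\operatorname{tr}\mathbf W)\mathbf I,\qquad \sum\operatorname{tr}(\mathbf W\mathbf K)\operatorname{tr}(\mathbf Y\mathbf K)=\operatorname{tr}\mathbf W\mathbf Y^T-\operatorname{tr}\mathbf W\mathbf Y .$$

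By invariance of Haar measure, every smooth matrix function $\mathbf W$ of $\mathbf Q$ satisfies

$$\sum\big\langle\partial_{\mathbf K}\operatorname{tr}(\mathbf W\mathbf K)+\operatorname{tr}(\mathbf W\mathbf K)\operatorname{tr}(\mathbf Y\mathbf K)\big\rangle=0.$$

Take in turn $\mathbf W=\mathbf Y,\ p_1\mathbf Y,\ \mathbf S^2\mathbf Y,\ \mathbf Y^2,\ \mathbf Y^3$. Since $\mathbf Y\mathbf Y^T=\mathbf S^2$, we obtain

$$\begin{aligned}
\nu\langle p_1\rangle&=\sigma_2-\langle p_2\rangle,\\
\nu\langle p_1^2\rangle&=\langle(1+p_1)(\sigma_2-p_2)\rangle,\\
\nu\langle a_1\rangle&=\sigma_4-\langle a_2\rangle,\\
\nu\langle p_2\rangle&=\sigma_2-\langle p_1^2\rangle+\langle a_1\rangle-\langle p_3\rangle,\\
\nu\langle p_3\rangle&=2\langle a_1\rangle-2\langle p_1p_2\rangle+\langle a_2\rangle-\langle p_4\rangle .
\end{aligned}$$

Substitute the other identities into the fourth, and the result into the first. This gives

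$$\langle p_1\rangle=\Big(\frac1\nu-\frac1{\nu^2}\Big)\sigma_2-\frac{\sigma_4}{\nu^3}+\frac{\sigma_2^2}{\nu^4}-\frac R{\nu^3}, \tag{3.4}$$

$$R=-\sigma_2+(1+\sigma_2/\nu)\langle p_2\rangle+3\langle p_1p_2\rangle-2\langle a_1\rangle-2\langle a_2\rangle+\langle p_4\rangle .$$

Hölder's inequality for traces gives $|p_2|\le\sigma_2$ and $|a_2|,|p_4|\le\sigma_4$. The second and third identities then give

$$\langle p_1^2\rangle^{1/2}\le1+2\sigma_2/\nu,\qquad |\langle a_1\rangle|\le2\sigma_4/\nu. \tag{3.5}$$

Since $\sigma_2^2\le n\sigma_4$, it follows that $|R|\le C(\sigma_2+\sigma_4)$. Also $1/\nu-1/\nu^2\le1/n$. Now $\log F_n(\mathbf S)$ is the integral of (3.4), evaluated at $t\mathbf S$, against $dt/t$ on $(0,1)$. This proves (3.1).

For (3.2), put $L=\sqrt n\log n$ and let $g$ be one of $p_2/L^2$, $a_2/L^4$, $p_4/L^4$. Then $|g|\le n$ and $g$ is $4\sqrt n$-Lipschitz. On each component of $O(n)$, a monomial of degree at most four has mean zero if some row index occurs an odd number of times. Since $\mathbb EQ_{11}^2=1/n$ and $\mathbb EQ_{11}^4\le3/n^2$, the mean of $g$ on each component is $O(1)$.

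By (2.1), the event $|g|>n^{2/3}$ has Haar probability at most $e^{-\gamma n^{4/3}}$. The density defining $\langle\cdot\rangle$ has second moment at most $F_n(2\mathbf S)\le e^{Cn\log^2n}$. By the Cauchy–Schwarz inequality, $\langle g^2\rangle\le Cn^{4/3}$. Together with (3.5), this yields $|R|\le Cn^{8/3}\log^4n$. Using this bound for $t\ge1/n$ and the earlier bound for $t<1/n$, we get (3.2).

Finally, $\varphi$ is even and satisfies $\varphi''+(n-1)\varphi'/s=\varphi$. Thus $\psi=\varphi'/\varphi$ satisfies $(s^{n-1}\psi)'=s^{n-1}(1-\psi^2)$. For $s>0$ this gives first $0\le\psi\le s/n$, and then $\psi\ge s/n-s^3/n^3$. Integration proves (3.3). ■

## 4. The diagonal of a random orthonormal system

In this section we assume (1.2). Let $\mathbf X$ be uniform on $V_{n,k}$ and put $q_i=\mathbf e_i^T\mathbf x_i$. The variables $q_i$ are exchangeable. Set

$$\eta=e^{-n^3},\qquad\beta=(1-\eta)^2,\qquad t_i=1-\beta q_i^2 .$$

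Generate the columns successively. Let $H_i$ be the orthogonal complement of $\mathbf x_1,\dots,\mathbf x_{i-1}$. The projection of $\mathbf e_i$ onto $H_i$ is $\sqrt{1-u_i}\,\hat{\mathbf e}_i$, where $\hat{\mathbf e}_i$ is a unit vector and $u_i=\sum_{j<i}(\mathbf e_i^T\mathbf x_j)^2$. For $i<n$, write

$$\mathbf x_i=\theta_i\hat{\mathbf e}_i+\sqrt{w_i}\,\mathbf y_i,\qquad w_i=1-\theta_i^2 . \tag{4.1}$$

The variable $\theta_i$ is independent of the past. Its density is a constant, at most $C\sqrt n$, times $w_i^{(n-i)/2-1}$. Given the past and $\theta_i$, the unit vector $\mathbf y_i$ is uniform in $H_i\cap\hat{\mathbf e}_i^\perp$. From $q_i^2=(1-u_i)\theta_i^2$ we get

$$t_i\ge1-\beta\theta_i^2\ge w_i,\qquad t_i-w_i\ge q_i^2u_i. \tag{4.2}$$

LEMMA 4.1. *For every $0<\delta\le1$ there is a $\gamma>0$ such that*

$$\mathbb E\Big[\prod_i t_i^{-c_i/2};\ \sum_i q_i^2\ge\delta k\Big]\le e^{-\gamma n^2}.$$

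Proof: Define a law $\tilde{\mathbb P}$ by the construction (4.1), but give each $\theta_i$, $i<n$, the density proportional to $(w_i(1-\beta\theta_i^2))^{-1/2}$. The normalizing integral is at most $C\log(1/\eta)=Cn^3$. By (4.2), for every event $\mathcal B$,

$$\mathbb E\Big[\prod_i t_i^{-(n-i)/2};\mathcal B\Big]\le n^{Cn}\,\tilde{\mathbb E}\Big[\prod_{i\le k,\ i<n}(w_i/t_i)^{(n-i-1)/2};\mathcal B\Big]\le n^{Cn}. \tag{4.3}$$

We first prove the lemma with every $c_i$ replaced by $\bar c=n-(k+1)/2$. At the cost of a factor $k!$, we may restrict to $t_1\le\dots\le t_k$. Put $m=\lfloor\delta k/14\rfloor$. Then $q_i^2\ge\delta/2$ for $i\le7m$. We have the identity

$$\prod_i t_i^{-\bar c/2}=\prod_i t_i^{-(n-i)/2}\prod_{i<j}(t_i/t_j)^{1/4}.$$

The last product is at most one. If $t_{6m}\ge2t_m$, it is at most $2^{-m^2/4}$, and (4.3) suffices. It remains to treat the case $t_{6m}<2t_m$.

Let $\mathbf P$ be the projection onto the coordinates $2m<i\le6m$. Call an index $j\in(m,2m]$ *good* if $|\mathbf P\mathbf x_j|^2\ge(m/n)w_j$. The space $H_j\cap\hat{\mathbf e}_j^\perp$ meets the range of $\mathbf P$ in dimension at least $2m$. The projection of $\mathbf x_j$ onto this intersection is $\sqrt{w_j}$ times that of $\mathbf y_j$.

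By concentration on the sphere, $j$ fails to be good with conditional $\tilde{\mathbb P}$-probability at most $e^{-\gamma n}$. So the event that fewer than $m/2$ indices are good has $\tilde{\mathbb P}$-probability at most $2^me^{-\gamma nm/2}$. Its contribution is covered by (4.3).

Suppose that at least $m/2$ indices are good, and put $r_i=1-w_i/t_i\in[0,1]$. By (4.2),

$$\sum_{2m<i\le6m}r_i\ \ge\ \frac\delta2\sum_{2m<i\le6m}\frac{u_i}{t_i}\ \ge\ \frac\delta4\sum_{m<j\le2m}\frac{|\mathbf P\mathbf x_j|^2}{t_j}\ \ge\ \frac{\delta m}{4n}\sum_{j\text{ good}}(1-r_j).$$

Adding $\sum_{m<j\le2m}r_j$ gives $\sum_{m<i\le6m}r_i\ge\delta m^2/(8n)$. The corresponding exponents in (4.3) are at least $n/4$, so the product there is at most $e^{-\delta m^2/32}$. This settles the case of equal exponents $\bar c$.

In general, define $z_i$ by $d_i-1=\varepsilon(k-1)+(1-2\varepsilon)z_i$. Then (1.2) gives $\sum_{i\in I}z_i\ge\binom{|I|}2$ for every $I$. By summation by parts,

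$$\sum_i\alpha_iz_i\ge\min_\pi\sum_i\alpha_i(\pi(i)-1)\qquad\text{whenever all }\alpha_i\ge0,$$

where $\pi$ runs over the permutations of $\{1,\dots,k\}$. By the separation theorem, there are convex weights $\mu_\pi$ with $z_i\ge\sum_\pi\mu_\pi(\pi(i)-1)$ for all $i$. Therefore

$$c_i\le2\varepsilon\bar c+(1-2\varepsilon)\sum_\pi\mu_\pi(n-\pi(i)).$$

Since $t_i\le1$, Hölder's inequality, exchangeability and (4.3) bound the expectation in the lemma by $(e^{-\gamma n^2})^{2\varepsilon}n^{Cn}$. ■

The remaining region needs a precise estimate. Define

$$\rho_i(q)=\kappa_i(1-q^2)^{-c_i/2},\qquad\kappa_i=\frac{\Gamma(\frac{n-1}2)\,\Gamma(\frac{d_i}2)}{\Gamma(\frac n2)\,\Gamma(\frac{d_i-1}2)}\le1 .$$

This is the density of a coordinate of a uniform unit vector in $\mathbb R^{d_i}$, divided by the corresponding density for $\mathbb R^n$. Put

$$b_i=\frac1{d_i}-\frac1n,\qquad b=\sum_i b_i\le\frac1\varepsilon .$$

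LEMMA 4.2. *There is a $\delta>0$, depending only on $\varepsilon$, such that*

$$\mathbb E\Big[\prod_i\rho_i(q_i);\ \sum_i q_i^2<\delta k\Big]\le e^{b^2/4}+o(1).$$

Proof: Let $s_i=g_i-g_i'$, where all $g_i,g_i'$ are independent gamma variables of shape $c_i/2$. Then $\mathbb Ee^{qs_i}=(1-q^2)^{-c_i/2}$. After tilting by $e^{qs_i}$, the variable $s_i$ has the law of

$$\frac{g_i}{1-q}-\frac{g_i'}{1+q}=\frac{g_i-g_i'+q(g_i+g_i')}{1-q^2}. \tag{4.4}$$

Let $0<\tau\le\varepsilon^2/2$, to be chosen below. For $|q|\le\tau$, the variable (4.4) exceeds $2\tau n$ in absolute value with exponentially small probability. Hence

$$\rho_i(q)\le(1+n^{-2})\,\kappa_i\,\mathbb E\big[e^{qs_i};|s_i|\le2\tau n\big]\qquad(|q|\le\tau). \tag{4.5}$$

Let $\mathbb P^*$ make the $s_i$ independent, with density $\kappa_i\varphi(s_i)$ relative to their original laws. Under $\mathbb P^*$, $s_i$ is given by (4.4) with $q$ an independent coordinate of a uniform unit vector in $\mathbb R^{d_i}$. As $d_i\ge\varepsilon^2n$, the usual gamma and spherical estimates give

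$$\mathbb P^*(|s_i|>x)\le Ce^{-\gamma_0x^2/n}\qquad(0\le x\le n),$$

$$\mathbb E^*s_i^2=c_i^2/d_i+c_i+O(1)=n^2b_i+O(1),\qquad\mathbb E^*s_i^4=O(n^2),$$

with constants depending only on $\varepsilon$. Thus, with high $\mathbb P^*$-probability,

$$\max_i|s_i|\le\sqrt n\log n,\qquad n^{-2}\sum_i s_i^2=b+o(1). \tag{4.6}$$

Take $\delta=\tau^3$ and split the expectation according to the set $I=\{i:|q_i|>\tau\}$. Its size $m$ is at most $\tau n$. Fix $I$ and condition on the columns indexed by $I$. The other columns form a uniform orthonormal system in a subspace $H$ of dimension $n-m$.

For fixed $s_i$, the conditional mean of $\exp\sum_{i\notin I}s_iq_i$ is $F_{n-m}(\mathbf S')$. Here $\mathbf S'$ is formed from the projections of the vectors $s_i\mathbf e_i$ onto $H$, so its singular values are dominated by the $|s_i|$. If all $|s_i|\le2\tau n$, then (3.1) and (3.3) give

$$\frac{F_{n-m}(\mathbf S')}{\prod_{i\notin I}\varphi(s_i)}\le C\prod_{i\notin I}e^{h(s_i)},\qquad h(s)=\frac{ms^2}{n^2}+\frac{C_0s^4}{n^3}, \tag{4.7}$$

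where $C_0$ is absolute. Choose $\tau$ so small that $2h(s)\le\gamma_0s^2/(2n)$ for $|s|\le2\tau n$ and $m\le\tau n$. Using $e^{2h}\le1+2he^{2h}$, we obtain

$$\mathbb E^*\big[e^{2h(s_i)};|s_i|\le2\tau n\big]\le1+C(m+1)/n. \tag{4.8}$$

Consider first $I=\emptyset$. By (4.5), its contribution is at most

$$(1+o(1))\ \mathbb E^*\Big[\frac{F_n(\mathrm{diag}(s_1,\dots,s_k,0,\dots,0))}{\prod_i\varphi(s_i)};\ \max_i|s_i|\le2\tau n\Big].$$

The integrand is bounded in $L^2$ by (4.7) and (4.8). On the event (4.6), it is at most $e^{b^2/4+o(1)}$ by (3.2) and (3.3). So this contribution is at most $e^{b^2/4}+o(1)$.

If $m\ge1$, then (4.5), (4.7) and (4.8) bound the conditional contribution of the columns outside $I$ by $C^{m+1}$. Generate the columns of $I$ first, as in (4.1). Since $|q_j|\le|\theta_j|$, each of them contributes a factor at most

$$\mathbb E[\rho_j(\theta_j);|\theta_j|>\tau]\le C\sqrt n\,(1-\tau^2)^{(d_j-m)/2-1}\le e^{-\gamma n}.$$

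The sum over all nonempty $I$ is at most $\sum_{m\ge1}k^mC^{m+1}e^{-\gamma nm}=o(1)$. ■

## 5. The planted system

We continue to assume (1.2). We now define a law $\mathbb P_1$ under which an almost exact transversal is present by construction. Choose $\mathbf X$ uniformly on $V_{n,k}$, and replace each Gaussian matrix $\mathbf G_i$ by

$$\mathbf G_i\big(\mathbf I-(1-\sqrt\eta)\,\mathbf x_i\mathbf x_i^T\big). \tag{5.1}$$

For a matrix with $c$ rows and a unit vector $\mathbf x$, the density of this modification relative to the Gaussian law is

$$L_{\mathbf x}(\mathbf G)=\eta^{-c/2}\exp\big(-h|\mathbf G\mathbf x|^2/2\big),\qquad h=1/\eta-1 .$$

Put $\ell_{\mathbf x}(E)=\mathbb E[L_{\mathbf x}\mid\ker\mathbf G=E]$. Under $\mathbb P_1$, the law of $(E_1,\dots,E_k)$ has density

$$Z=\int\prod_i\ell_{\mathbf x_i}(E_i)\,d\mathbf X$$

relative to the original law $\mathbb P$. Here $d\mathbf X$ is the uniform probability measure.

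LEMMA 5.1. $\ \mathbb EZ^2\le e^{b^2/4}+o(1)$.

Proof: We drop the index $i$. We claim that for unit vectors $\mathbf x,\mathbf y$ with $q=\mathbf x^T\mathbf y\in(-1,1)$,

$$\mathbb E\,\ell_{\mathbf x}\ell_{\mathbf y}\le\min\big\{(1-\beta q^2)^{-c/2},\ (1-\eta)^{-c}\rho(q)\big\}. \tag{5.2}$$

Write $\mathbf G=\mathbf W^{1/2}\mathbf U$, where $\mathbf W=\mathbf G\mathbf G^T$ is a Wishart matrix independent of $\mathbf U$, and $\mathbf U$ has uniform orthonormal rows. Put $\mathbf a=\mathbf U\mathbf x$ and $\mathbf a'=\mathbf U\mathbf y$. The Laplace transform of the Wishart law gives

$$\ell_{\mathbf x}=\eta^{-c/2}(1+h|\mathbf a|^2)^{-n/2}, \tag{5.3}$$

$$\mathbb E[L_{\mathbf x}L_{\mathbf y}\mid\mathbf U]=\eta^{-c}\det(\mathbf I+h\mathbf a\mathbf a^T+h\mathbf a'\mathbf a'^T)^{-n/2}\ge\ell_{\mathbf x}\ell_{\mathbf y}.$$

A two-dimensional Gaussian integral gives $\mathbb EL_{\mathbf x}L_{\mathbf y}=(1-\beta q^2)^{-c/2}$. This proves the first bound.

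For $q=0$, the density of the $c\times2$ matrix $\Xi=(\mathbf a,\mathbf a')$ is

$$\pi^{-c}\,\frac{\Gamma(\frac n2)\,\Gamma(\frac{n-1}2)}{\Gamma(\frac d2)\,\Gamma(\frac{d-1}2)}\ \det(\mathbf I_2-\Xi^T\Xi)^{(d-3)/2},\qquad\|\Xi\|<1.$$

It is largest at the origin. For general $q$, a linear change of variables multiplies this maximum by $(1-q^2)^{-c/2}$. The integral of (5.3) over $\mathbf a\in\mathbb R^c$ equals $(\pi/(1-\eta))^{c/2}\,\Gamma(\frac d2)/\Gamma(\frac n2)$. Multiplying its square by the maximal density gives the second bound.

For two independent uniform systems $\mathbf X,\mathbf Y$, the numbers $\mathbf x_i^T\mathbf y_i$ have the joint law of the $q_i$ of Section 4. Use the first bound in (5.2) and Lemma 4.1 where $\sum q_i^2\ge\delta k$. Use the second bound and Lemma 4.2 elsewhere. ■

The factor $e^{b^2/4}$ is explained by the statistic

$$T=-\frac n2\sum_{i<j}\operatorname{tr}\mathbf B_i\mathbf B_j,\qquad\mathbf B_i=\frac{\mathbf P_i}{d_i}-\frac{\mathbf I}n .$$

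Observe that $|\mathbf B_i|^2=b_i=O(1/n)$.

LEMMA 5.2. *If $b^2/4\to v$, then $T$ converges in law to $N(0,v)$ under $\mathbb P$, and to $N(v,v)$ under $\mathbb P_1$.*

Proof: Under $\mathbb P_1$ we may put $\eta=0$ in (5.1). Indeed, since $d_i\ge\varepsilon^2n$, with high probability all the resulting matrices have smallest singular value at least one. The projections $\mathbf P_i$, and hence $T$, then change by at most $n^C\sqrt\eta$.

With $\eta=0$, condition on $\mathbf X$. Then $E_i$ is the span of $\mathbf x_i$ and a uniform $(d_i-1)$-dimensional subspace of $\mathbf x_i^\perp$, independently for different $i$. The mean of $\mathbf B_i$ is

$$\bar{\mathbf B}_i=\frac{nb_i}{n-1}\Big(\mathbf x_i\mathbf x_i^T-\frac{\mathbf I}n\Big),\qquad\text{and}\qquad-\frac n2\sum_{i<j}\operatorname{tr}\bar{\mathbf B}_i\bar{\mathbf B}_j=\frac{n^2}{2(n-1)^2}\sum_{i<j}b_ib_j\to v .$$

Under $\mathbb P$ put $\bar{\mathbf B}_i=0$. In both cases, the matrices $\tilde{\mathbf B}_i=\mathbf B_i-\bar{\mathbf B}_i$ are independent and centered, and $|\tilde{\mathbf B}_i|^2=b_i+O(n^{-2})$ is deterministic.

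Let $\Pi_i$ be the projection onto the traceless symmetric matrices on $\mathbf x_i^\perp$ (under $\mathbb P$, on $\mathbb R^n$). Its range has dimension $D_0\sim n^2/2$ and codimension at most $n+1$ among the symmetric matrices. By irreducibility, the covariance of $\tilde{\mathbf B}_i$ is $|\tilde{\mathbf B}_i|^2\Pi_i/D_0$, which has norm $O(n^{-3})$. By (2.1), $\mathbb E(\operatorname{tr}\tilde{\mathbf B}_i\mathbf H)^4\le C|\mathbf H|^4n^{-6}$ for every fixed $\mathbf H$.

Since $|\sum_{i\ne j}\bar{\mathbf B}_i|^2=O(1/n)$, the part of $T$ linear in the $\tilde{\mathbf B}_j$ has variance $O(1/n)$. The quadratic part is the sum of the martingale differences

$$\zeta_j=-\frac n2\operatorname{tr}\tilde{\mathbf B}_j\mathbf H_j,\qquad\mathbf H_j=\sum_{i<j}\tilde{\mathbf B}_i .$$

Here $|\mathbf H_j|^2$ has mean $\sum_{i<j}b_i+O(1/n)$ and variance $O(n^{-2})$. Also $\mathbb E|\mathbf H_j-\Pi_j\mathbf H_j|^2=O(1/n)$. So the sum of the conditional variances is

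$$\frac{n^2}{4D_0}\sum_j|\tilde{\mathbf B}_j|^2\,|\Pi_j\mathbf H_j|^2\to v\quad\text{in probability},$$

and $\sum_j\mathbb E\zeta_j^4=O(1/n)$. The martingale central limit theorem completes the proof. ■

PROPOSITION 5.1. *Assume (1.2). If events $\mathcal B_n$ depend only on $E_1,\dots,E_k$ and $\mathbb P_1(\mathcal B_n)\to0$, then $\mathbb P(\mathcal B_n)\to0$.*

Proof: Passing to a subsequence, assume $b^2/4\to v$. Put $\Lambda(t)=e^{t-v/2}$ and $g_K=\min(\Lambda,K)$ for $K\ge1$. Let $Y$ have law $N(0,v)$. Then $\Lambda$ is the density of $N(v,v)$ relative to $N(0,v)$, and $\mathbb E\Lambda(Y)^2=e^v$. Since $\mathbb EZg_K(T)=\mathbb E_1g_K(T)$, the two lemmas give

$$\limsup\mathbb E(Z-g_K(T))^2\le\mathbb E(\Lambda(Y)-g_K(Y))^2 .$$

The right side tends to zero as $K\to\infty$. Moreover,

$$\mathbb E[g_1(T);\mathcal B_n]\le\mathbb P_1(\mathcal B_n)+\big(\mathbb E(Z-g_K(T))^2\big)^{1/2}.$$

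Hence $\mathbb E[g_1(T);\mathcal B_n]\to0$. As $T$ is tight and $g_1$ is positive and continuous, $\mathbb P(\mathcal B_n)\to0$. ■

## 6. The global maxima

THEOREM 6.1. *Let $E_1,\dots,E_k$ be independent uniform subspaces of $\mathbb R^n$ whose dimensions satisfy (1.2). Then with high probability they have an orthonormal transversal.*

Proof: Call a pair $(\mathbf G,\mathbf X)$ *regular* if

$$\sum_i|\mathbf G_i|^2\le n^4,\qquad|\Phi(\mathbf X)|\le\eta^{1/3},\qquad\det\mathbf J\mathbf J^T\ge n^{-C_1n}\Delta .$$

Here $\mathbf J$ is the differential of $\Phi$ at $\mathbf X$, and $C_1$ is the constant of (2.2). The modification (5.1) does not affect $\mathbf J$, and it multiplies $\Phi(\mathbf X)$ by $\sqrt\eta$. By rotation invariance and Lemma 2.1, the planted pair is regular with high $\mathbb P_1$-probability.

For a regular pair, $\|\mathbf J\|\le n^C$, so the smallest singular value of $\mathbf J$ is at least $s=\exp(-Cn^2\log n)$. In the exponential chart at $\mathbf X$, the second derivative of $\Phi$ is bounded by $n^C$ on the unit ball. Put $r=\eta^{1/4}$. Then

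$$n^Cr=o(s),\qquad|\Phi(\mathbf X)|=o(sr).$$

The contraction mapping proof of the implicit function theorem now gives a zero of $\Phi$ within distance $r/2$ of $\mathbf X$. If $M=D$, it also shows that $\Phi$ is injective on the ball of radius $r$ around this zero.

So a transversal exists with high $\mathbb P_1$-probability. Proposition 5.1 transfers this to $\mathbb P$. ■

COROLLARY 6.1. *Let the matrices be in random position as in Section 2, and let $\varepsilon n\le k\le n$.*

*(i) For arbitrary spectra and any $d_1,\dots,d_k$ satisfying (1.2), with high probability $\max f\ge\sum_i\lambda_{d_i}^i$.*

*(ii) Suppose the largest eigenvalue of every $\mathbf A_i$ has multiplicity $d$. Then the event $\max f=\sum_i\lambda_1^i$ has probability zero if $d<(k+1)/2$, and probability tending to one if $d\ge(k+1)/2$.*

Proof: A transversal has value at least $\sum_i\lambda^i_{d_i}$. In (ii), the value $\sum_i\lambda_1^i$ is attained exactly at the transversals. If $d\ge(k+1)/2$, then (1.2) follows from

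$$|I|\,\frac{k-1}2=\binom{|I|}2+\frac12|I|(k-|I|).$$

Apply Theorem 6.1 and Proposition 2.1. ■

THEOREM 6.2. *Assume (1.2) and $\sum_i(d_i-1)=\binom k2$. Let $\mathcal N$ be the number of orthonormal transversals, and put*

$$\mathcal N_*=\omega\,(2\pi)^{-D/2}\Big(N_{\rm tour}\prod_i(n-d_i)!\Big)^{1/2}.$$

*Then with high probability $n^{-Cn}\mathcal N_*\le\mathcal N\le n\,\mathcal N_*$.*

Proof: Here $M=D$, and the zeros of $\Phi$ are almost surely nondegenerate. The vector $\Phi(\mathbf X_0)$ is standard Gaussian and independent of $\mathbf J$. The Kac–Rice formula [AW09, Chapter 6] therefore gives

$$\mathbb E\mathcal N=\omega\,(2\pi)^{-D/2}\,\mathbb E|\det\mathbf J|\le\mathcal N_* .$$

Markov's inequality proves the upper bound.

For the lower bound, fix $\mathbf G$. By the proof of Theorem 6.1, the points $\mathbf X$ for which $(\mathbf G,\mathbf X)$ is regular are covered by at most $\mathcal N$ balls on which $\Phi$ is injective. Also

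$$\prod_iL_{\mathbf x_i}(\mathbf G_i)=\eta^{-D/2}\exp\big(-h|\Phi(\mathbf X)|^2/2\big).$$

Changing variables by $\Phi$ on each ball, we get

$$\int_{\rm regular}\prod_iL_{\mathbf x_i}(\mathbf G_i)\,d\mathbf X\le\frac{\mathcal N}{\omega\,(n^{-C_1n}\Delta)^{1/2}}\Big(\frac{2\pi}{1-\eta}\Big)^{D/2}\le2n^{C_1n/2}\,\frac{\mathcal N}{\mathcal N_*}.$$

Integrate this over the event $\mathcal N<n^{-C_1n}\mathcal N_*$. Its $\mathbb P_1$-probability is at most $2n^{-C_1n/2}$ plus the probability that the planted pair is not regular. This tends to zero, and Proposition 5.1 applies. ■

Example. Let $k=n$ be odd, and let all the top eigenvalues have multiplicity $(n+1)/2$. The number of regular tournaments is $2^{n^2/2}e^{O(n\log n)}$ [McK90]. By Stirling's formula,

$$\log\mathcal N_*=\frac{n^2}4\Big(\log\frac{2\pi e}n+\frac12-\log2\pi+\log2+\log\frac n{2e}\Big)+O(n\log n)=\frac{n^2}8+O(n\log n).$$

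So with high probability $f$ attains $\sum_i\lambda_1^i$ at $\exp(n^2/8+O(n\log n))$ isolated points. If a single multiplicity is lowered by one, this value is almost surely not attained.

Further below the threshold, a fixed fraction of the upper bound is lost.

PROPOSITION 6.1. *Fix $\delta>0$. Let $\varepsilon n\le k\le n$, and let the $\mathbf A_i$ be independent uniform projections of rank $d\le(1/2-\delta)k$. Then for some $\gamma>0$, with high probability $\max f\le(1-\gamma)k$.*

Proof: Put $\alpha_i=|(\mathbf I-\mathbf A_i)\mathbf x_i|^2$, so that $k-f(\mathbf X)=\sum_i\alpha_i$. Formula (5.3) is valid for every $0<\eta<1$. It gives $\mathbb E(1+h\alpha_i)^{-n/2}=(1+h)^{-(n-d)/2}$ for every $h>0$. Take $h=r^{-2}$ with $0<r<1$. If $\sum_i\alpha_i\le4r^2k$, then $\prod_i(1+h\alpha_i)\le5^k$. Hence, for fixed $\mathbf X$,

$$\mathbb P\Big(\sum_i\alpha_i\le4r^2k\Big)\le5^{nk/2}r^M,\qquad M=k(n-d).$$

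Up to the sign of its first column, every point of $V_{n,k}$ has the form $e^{\mathbf K}\mathbf X_0e^{\mathbf K'}$. Here $\mathbf K$ and $\mathbf K'$ are skew-symmetric of norm at most $\pi$, and $\mathbf K$ has zero diagonal blocks of sizes $k$ and $n-k$. This parametrization has $D$ parameters and is Lipschitz in the operator norm. So $V_{n,k}$ has an $r$-net in that norm with at most $(C/r)^D$ points.

If $f(\mathbf X)>(1-r^2)k$, then a nearby point of the net has $\sum_i\alpha_i\le4r^2k$. Since $M-D\ge\delta k^2$, the probability of this is at most $C^{n^2}r^{\delta k^2}$. It tends to zero for small fixed $r$. ■

## 7. The local maxima and the behaviour of the algorithm

For an $n\times k$ matrix $\xi$, write $\mathbf A(\xi)=(\mathbf A_1\xi_1,\dots,\mathbf A_k\xi_k)$. Let $\mathbf S_{\mathbf X}$ be the symmetric part of $\mathbf X^T\mathbf A(\mathbf X)$. On the tangent space, where $\mathbf X^T\xi$ is skew-symmetric, consider the form

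$$\mathcal H_{\mathbf X}(\xi)=\operatorname{tr}\xi^T\mathbf A(\xi)-\operatorname{tr}\xi\,\mathbf S_{\mathbf X}\,\xi^T .$$

At a local maximum it is negative semidefinite [BMTZ98, (4.3)]. Put

$$d=\Big\lceil\frac{k+1}2\Big\rceil,\qquad f_*=\sum_{i=1}^k\frac{\lambda_1^i+\dots+\lambda_d^i}d .$$

We bound the Hessian at all points simultaneously, an approach used for random equations by Montanari and Subag [MS23].

THEOREM 7.1. *Fix $\delta>0$. Let the matrices be in random position with $\|\mathbf A_i\|\le1$, and let $\varepsilon n\le k\le n$. With probability at least $1-e^{-\gamma n^3}$, every $\mathbf X\in V_{n,k}$ has a tangent vector $\xi$ with $|\xi|=1$ and*

$$\mathcal H_{\mathbf X}(\xi)\ge\frac{f_*-f(\mathbf X)}k-\delta .$$

Proof: It is enough to prove this with $10\delta$ in place of $\delta$, for $\delta\le1/10$. Let $\mathbf P_i$ be the projection onto the first $d'=d+\lceil\delta k\rceil$ eigenvectors of $\mathbf A_i$. Fix $\mathbf X$ and a symmetric $k\times k$ matrix $\mathbf S$ with $|\mathbf S|\le\sqrt k$. On $\mathbb R^{n\times k}$ define the operators

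$$\mathcal A\xi=\mathbf A(\xi),\qquad\mathcal S\xi=\xi\mathbf S,\qquad\mathcal Q\xi=\big((\mathbf I-\mathbf P_i)\xi_i\big)_{i\le k}.$$

Let $\Pi\xi=\xi-\frac12\mathbf X(\mathbf X^T\xi+\xi^T\mathbf X)$ be the projection onto the tangent space, and put

$$\mathcal R=\Pi(\mathcal I+h\,\Pi\mathcal Q\Pi)^{-1}\Pi,\qquad h=\frac2{\varepsilon\delta^2}.$$

Then $0\le\mathcal R\le\mathcal I$, and $\mathcal R$ is the identity on tangent vectors annihilated by $\mathcal Q$. Consequently

$$\operatorname{tr}\mathcal R\ge kd'-\frac{k(k+1)}2\ge\delta k^2,\qquad\operatorname{tr}\mathcal R\mathcal Q\le\frac{nk}h .$$

Define

$$a=\frac{f_*-\operatorname{tr}\mathbf S}k-10\delta,\qquad\Psi(\mathbf X,\mathbf S)=\operatorname{tr}\mathcal R(\mathcal A-\mathcal S-a\mathcal I).$$

If $\Psi>0$, then the form of $\mathcal A-\mathcal S$ exceeds $a$ on some unit tangent vector. Since $|\mathbf S_{\mathbf X}|\le\sqrt k$ and $\operatorname{tr}\mathbf S_{\mathbf X}=f(\mathbf X)$, it suffices to show that $\Psi>0$ for all pairs $(\mathbf X,\mathbf S)$.

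We first estimate the mean. For every signed permutation matrix $\mathbf U$ of size $k$, there is an $\mathbf O\in O(n)$ with $\mathbf O\mathbf X\mathbf U=\mathbf X$. The isometry $\xi\mapsto\mathbf O\xi\mathbf U$ preserves $\Pi$ and the law of $\mathcal Q$. So the $k\times k$ matrix of traces of the $n\times n$ blocks of $\mathbb E\mathcal R$ commutes with all signed permutations. It therefore equals $w\mathbf I$, where $w\ge\delta k$.

The conditional mean of $\mathbf A_i$ given $\mathbf P_i$ is scalar on the range and on the kernel of $\mathbf P_i$. On the range it equals the mean of the first $d'$ eigenvalues, which is within $5\delta$ of the mean of the first $d$. The two scalars differ by at most $2$. Hence

$$\mathbb E\Psi\ge w(f_*-5\delta k-\operatorname{tr}\mathbf S-ak)-\frac{2nk}h=5\delta kw-\frac{2nk}h\ge4\delta^2k^2 .$$

We may take the $\mathbf O_i$ in $SO(n)$. In the Frobenius norm, $\mathcal A$ and $\mathcal R$ are $C$-Lipschitz functions of $(\mathbf O_1,\dots,\mathbf O_k)$. Both $\mathcal R$ and $\mathcal A-\mathcal S-a\mathcal I$ have Frobenius norm at most $Cn$. So $\Psi$ is $Cn$-Lipschitz, and (2.1) gives

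$$\mathbb P(\Psi<2\delta^2k^2)\le e^{-\gamma n^3}.$$

Changing $\mathbf X$ by $r$ in the operator norm and $\mathbf S$ by $r\sqrt k$ in the Frobenius norm changes $\Psi$ by at most $Crn^2$. For a small constant $r$ this is less than $\delta^2k^2$. The corresponding net has at most $e^{Cn^2}$ points, and a union bound finishes the proof. ■

COROLLARY 7.1. *On the event of Theorem 7.1, with $\delta\le1$, the following hold.*

*(i) Every local maximum satisfies $f(\mathbf X)\ge f_*-\delta k$.*

*(ii) From any starting point, the value $f_*-2\delta k$ is reached in $O(k^{3/2}/\delta^2)$ steps. Each step consists of one eigenvector computation for $\mathcal H_{\mathbf X}$ and two polar decompositions.*

Proof: Part (i) follows from $\mathcal H_{\mathbf X}\le0$. For (ii), suppose $f(\mathbf X)<f_*-2\delta k$. A top unit eigenvector $\xi$ then has $\mathcal H_{\mathbf X}(\xi)\ge\delta$. The polar factors of $\mathbf X\pm t\xi$ are

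$$\mathbf X_\pm=(\mathbf X\pm t\xi)(\mathbf I+t^2\xi^T\xi)^{-1/2}.$$

Since $\|\mathbf S_{\mathbf X}\|\le\sqrt k$, expansion gives

$$\tfrac12\big(f(\mathbf X_+)+f(\mathbf X_-)\big)=f(\mathbf X)+t^2\mathcal H_{\mathbf X}(\xi)+O(\sqrt k\,t^4).$$

Take $t^2$ to be a small absolute multiple of $\delta/\sqrt k$. The better of the two points then gains at least an absolute multiple of $\delta^2/\sqrt k$. As $|f|\le k$, the bound on the number of steps follows. ■

Remark. For positive definite matrices, the polar iteration of [BMTZ98] never decreases $f$, so its steps may be inserted freely between those of (ii). If all top multiplicities are at least $(k+1)/2$, then $f_*=\sum_i\lambda_1^i$. In that case, with high probability the global maximum is exactly $f_*$ and every local maximum is within $o(k)$ of it.

## 8. Possible generalizations

The proofs use that $k/n$ is bounded below, so they do not cover $k=o(n)$. They also leave undecided the unequal dimensions that satisfy (1.1) without the margin of (1.2). The margin is not always necessary, since for $d_i=i$ a transversal always exists. Finally, we do not know whether the error $o(k)$ in (1.3) can be removed above the threshold, that is, whether every local maximum is then global.
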